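# A Sharp Information Lower Bound for Proximal Causal Estimation with a Finite-Valued Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of a causal effect from two proxies $(W,Z)$ of an unobserved confounder $U$. Recent bounds show that the outcome and treatment bridge equations can be fit accurately when the conditional mutual informations $I_O=I(U;Z|W)$ and $I_T=I(U;W|Z)$ are small. We show that small values also make any remaining confounding expensive to remove. Assume a finite-valued confounder, complete proxies, and a binary treatment and outcome whose conditional probabilities are bounded away from 0 and 1. Let $\Delta$ be the confounding bias that remains after conditioning on both proxies. At *every* such model, a valid confidence interval needs at least of order $|\Delta|/(I_OI_T)$ observations to become much shorter than $|\Delta|$. The constants do not depend on the number of latent states or on the proxy spaces. We give a lower bound on interval length for all sample sizes and all bounds on the two informations. For bias levels up to $1/32$, we construct models that attain it up to constants. We also find the least possible order of the doubly robust variance, which can understate the required sample size quadratically.

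## 1 INTRODUCTION

### 1.1 Proximal Methods & Information in Proxies

Proximal methods identify a causal effect under unmeasured confounding by using a treatment control $Z$ and an outcome control $W$ (Kuroki and Pearl, 2014; Miao et al., 2018). The effect can be computed from an outcome bridge, a treatment bridge, or their doubly robust (DR) combination (Cui et al., 2024). Identification rests on completeness, which does not say how good the proxies must be.

Meng et al. (2025) and Meng, Brahma, Henao and Carin (2026) proposed a quantitative criterion. For covariates $X$ and treatment level $a$, let
$$I_O=I(U;Z\mid W,X,A=a),\qquad I_T=I(U;W\mid Z,X,A=a).$$
Under boundedness conditions, their posterior-mean bridges solve the two bridge equations with mean absolute errors $O(\sqrt{I_O})$ and $O(\sqrt{I_T})$. The 2026 paper suggests building on these bounds to select proxies. It also studies the DR variance, and notes that one does not know whether a given sample is large enough for asymptotic theory to apply.

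We ask how much small values of $I_O$ and $I_T$ can deliver for the causal effect itself. They are small when both proxies nearly determine $U$, and then little confounding remains. If they are small and appreciable confounding does remain, we show that no method can remove it without a large sample. The required size is governed by the *product* $I_OI_T$.

### 1.2 Contributions

Our results assume a finite-valued $U$, complete proxies, and binary $A$ and $Y$ with conditional probabilities in $[\eta,1-\eta]$. Constants depend only on $\eta$.

- We prove a finite-sample lower bound at every model with residual confounding at least $\delta$, $I_O\le\alpha$ and $I_T\le\beta$. For $\alpha,\beta\le\delta$, valid confidence intervals from $N$ observations have length at least of order
$$\frac1{\sqrt N}+\min\Big\{\delta,\ \frac{\delta}{\sqrt{N\alpha}}+\frac{\delta^2}{N\alpha\beta}\Big\}.$$
- We show that the resulting requirement $N\gtrsim\delta/(\alpha\beta)$ persists when the proxies are known to have no direct effect on treatment or outcome.
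- For every $\delta\le1/32$ and all $\alpha,\beta$, we construct a model with a binary confounder that attains the lower bound for all $N$.
- In the same range, we show that the least possible DR variance has order $1+\delta^2/\alpha+\delta^2/\beta$. It therefore need not reflect the product term.

### 1.3 Related Work

The closest results are the two information bounds above. Meng et al. (2025) observe that an irrelevant $Z$ makes $I_O$ vanish, and they exclude this case by completeness. Our bounds apply to complete models.

Cui et al. (2024) express the semiparametric efficiency bound through the bridges. That result is asymptotic and does not involve $I_O$ or $I_T$. Wang et al. (2026) measure proxy strength by a smallest singular value and obtain a sharp bias bound for specified ridge estimators. Huang and McCartan (2025) compare proximal and ordinary adjustment in a partially linear model. Song et al. (2026) report simulations in which weak proxies give biased but apparently precise estimates. It is also classical that valid confidence sets must be wide near non-identification (Gleser and Hwang, 1987; Dufour, 1997).

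In simple parametric models, a product of proxy strengths is to be expected, because the identification formulas divide by the association between $W$ and $Z$ (Kuroki and Pearl, 2014). We are not aware of an earlier bound that holds at every model, for all estimators, in terms of the two informations. In our setting $W$ and $Z$ may be strongly dependent, and the number of latent states is arbitrary.

The reduction to a two-point Hellinger modulus is standard (Donoho and Liu, 1991; Low, 1997). Our construction borrows conditionally independent copies (Zhang and Yeung, 1998), Metropolis weights (Hastings, 1970), and the carré du champ identity (Bakry et al., 2014).

## 2 PROXIMAL BRIDGES

### 2.1 Assumptions

The variables $A$ and $Y$ are binary, $U$ takes values in a finite set $\mathcal U$, and $X,W,Z$ take values in standard Borel spaces. A model is a law of the form
$$p(x)\,p(u,b|x)\,p(z|u,x,b)\,p(w|u,x)\,p(y|u,w,x,b),\tag{1}$$
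where $b$ is the value of $A$. This is the usual proximal graph, with optional edges $Z\to A$ and $W\to Y$. We observe $N$ independent copies of $(X,A,Z,W,Y)$.

For given spaces, let $\mathcal M$ be the set of models satisfying the following for all $x$ and $b$:

- $p(u,b|x)>0$ for all $u$ *(positivity)*;
- the laws $\{p(w|u,x)\}_u$ are linearly independent, as are the laws $\{p(z|u,x,b)\}_u$ *(completeness)*.

Fix $0<\eta\le1/4$. A model in $\mathcal M$ is *$\eta$-regular* if all $p(b|u,x)$ and $p(y|u,w,x,b)$ lie in $[\eta,1-\eta]$.

Fix a treatment level $a$, and write $\mathbb E_a$ for expectation given $A=a$. With
$$m=\mathbb E[Y|U,W,X,A=a],\qquad f=\frac{p(a)}{p(a|U,X)},$$
the target is $\mu=\mathbb E[Y|do(A=a)]=\mathbb E[m]=\mathbb E_a[fm]$.

### 2.2 Bridges and the DR Estimator

By completeness, there are an outcome bridge $h(W,X)$ and a treatment bridge $q(Z,X)$ with
$$\mathbb E_a[h|U,X]=\mathbb E_a[Y|U,X],\qquad \mathbb E_a[q|U,X]=1/p(a|U,X).\tag{2}$$
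Completeness also makes (2) equivalent to the observed-data bridge equations, so $\mu$ is identified on $\mathcal M$. The DR estimator with known bridges averages
$$\varphi=\mathbb I(A=a)\,q\,(Y-h)+h.$$
It is unbiased, and we write $V_{DR}=\mathbb E[(\varphi-\mu)^2]$.

### 2.3 Residual Confounding

We measure the confounding left after conditioning on both proxies by
$$\Delta=\mathbb E_a\big[\operatorname{Cov}_a(f,m\mid W,Z,X)\big].\tag{3}$$
This is a covariance formula for omitted-variable bias, of the kind used by Chernozhukov et al. (2022). It has three interpretations.

- It equals $\mu-\mathbb E[\mathbb I(A=a)q_0Y]$, where $q_0=\mathbb E_a[1/p(a|U,X)\mid W,Z,X]$ is the weight in Lemma 6 of Meng et al. (2026). In particular $|\Delta|\le1$.
- Without the edge $Z\to A$, we have $q_0=1/p(a|W,Z,X)$. Then $\Delta$ is the error of ordinary adjustment for $(W,Z,X)$.
- In any $\eta$-regular model, $\Delta$ is within $I_O/(2\eta)$ of the error of ordinary adjustment for $(W,X)$ (Appendix A.1). That adjustment averages $\mathbb E_a[Y|W,X]$, which is the posterior-mean outcome bridge of Meng et al.

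## 3 THE COST OF SMALL INFORMATION

For $\delta,\alpha,\beta>0$, let $\mathcal P_\eta(\delta,\alpha,\beta)$ consist of all $\eta$-regular models, on any spaces as above, with
$$|\Delta|\ge\delta,\qquad I_O\le\alpha,\qquad I_T\le\beta.$$
Put $\bar\alpha=\min(\alpha,\delta)$, $\bar\beta=\min(\beta,\delta)$ and
$$R_N=\frac1{\sqrt N}+\delta\min\Big\{1,\ \frac1{\sqrt{N\bar\alpha}}+\frac{\delta}{N\bar\alpha\bar\beta}\Big\}.\tag{4}$$

We write $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. For two models, $H^2(P,Q)$ refers to the laws of one *observed* record. An interval is *honest* if it covers $\mu(Q)$ with probability at least $0.95$ under every $Q\in\mathcal M$. Throughout, $c>0$ depends only on $\eta$ and $C$ is absolute. Both may change from line to line.

### 3.1 A Lower Bound at Every Model

**Theorem 1** *For every $P\in\mathcal P_\eta(\delta,\alpha,\beta)$ and $N\ge1$, there is an $(\eta/2)$-regular model $Q$ on the same spaces such that*
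$$H^2(P,Q)\le\frac1{16N},\qquad |\mu(P)-\mu(Q)|\ge cR_N.$$
*Consequently, every honest interval has length at least $cR_N$ with $P$-probability at least $0.65$. Every estimator errs by at least $cR_N/2$, with probability at least $3/8$, under $P$ or under $Q$.*

The proof is in Appendix B. For $N\le\delta/(\alpha\beta)$ we have $R_N\ge\delta$, so a fixed fraction of the residual bias cannot be resolved.

**Remark** The model $Q$ changes only $p(z|u,x,a)$ and $p(y|u,w,x,a)$. The bound therefore also applies to the average treatment effect, and it holds even if the law of $(X,U,W,A)$ is known. The laws of $Z$ are mixed by a self-adjoint matrix with spectrum in $[2/3,1]$, so the proxies are about as well conditioned under $Q$ as under $P$.

### 3.2 Removing the Optional Edges

The alternative in Theorem 1 may use the optional edges. Let $\mathcal M_0\subset\mathcal M$ be the models without them, in which $W$, $Z$ and $(A,Y)$ are mutually independent given $(U,X)$.

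**Theorem 2** *For every $P\in\mathcal P_\eta(\delta,\alpha,\beta)\cap\mathcal M_0$ and $N\ge1$, there is $Q\in\mathcal M_0$ on the same spaces such that*
$$H^2(P,Q)\le\frac1{16N},\qquad|\mu(P)-\mu(Q)|\ge c\,\delta\min\Big\{1,\frac{\delta}{N\alpha\beta}\Big\}.$$

Theorem 2 is proven in Appendix C.

### 3.3 Illustration with Erasure Proxies

For $\omega,\zeta\in(0,1]$, define a model $E_{\omega,\zeta}$ without covariates. The confounder is uniform on $\{0,1\}$. Given $U=u$, the variables $A,Y,W,Z$ are independent, with
$$p(A=1|u)=p(Y=1|u)=\tfrac14+\tfrac u2.$$
The proxy $W$ equals $u$ with probability $\omega$ and equals an erasure symbol otherwise. The proxy $Z$ is defined in the same way with probability $\zeta$.

Given $\delta\le1/32$, let $\theta=16\delta$ and $X\sim\mathrm{Bernoulli}(\theta)$. Define $P^*$ to follow $E_{1,1}$ when $X=0$, and $E_{\bar\beta/\theta,\ \bar\alpha/\theta}$ when $X=1$.

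**Theorem 3** *Let $X,U$ be binary and $W,Z$ ternary. There is an honest interval, not depending on $(\delta,\alpha,\beta)$, with the following property. For all $0<\delta\le1/32$, $\alpha,\beta>0$ and $N\ge1$, the model $P^*$ belongs to $\mathcal P_{1/4}(\delta,\alpha,\beta)\cap\mathcal M_0$, and the interval has length at most $CR_N$ with $P^*$-probability at least $0.95$.*

The proof is in Appendix D. Thus (4) is the exact order of the best precision that these three constraints permit. Other models in the class may be harder.

### 3.4 Variance of the DR Estimator

**Theorem 4** *For every $P\in\mathcal P_\eta(\delta,\alpha,\beta)$ and all bridges satisfying (2),*
$$V_{DR}\ge c\Big(1+\frac{\delta^2}{\alpha}+\frac{\delta^2}{\beta}\Big).$$
*For $\delta\le1/32$, the model $P^*$ has bridges for which the reverse inequality holds with $C$ in place of $c$.*

The proof is in Appendix E.

### 3.5 Connection to Asymptotic Theory

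Take $P^*$ with $\delta=1/32$ and $\alpha=\beta=\epsilon\to0$. With the bridges of Theorem 4 known, the DR estimator is accurate once $N\gg1/\epsilon$. Honest intervals cannot shrink until $N\gg1/\epsilon^2$.

The gap has a simple source. The two bridges are large on the events $W=1$ and $Z=0$, which never occur together, so their product stays moderate. To learn that the proxies never disagree, one must see records in which neither is erased. In the stratum $X=1$, such records have probability of order $\epsilon^2$.

Theorem 1 also limits any root-$N$ guarantee that holds at all sample sizes.

**Corollary 5** *Suppose honest intervals have median length at most $\sigma/\sqrt N$, for every $N$, at an $\eta$-regular model. Then*
$$\sigma^2\,I_O\,I_T\ge c\,|\Delta|^3.$$

To see this, assume $\Delta\ne0$, and take $\delta=|\Delta|$, $\alpha>I_O$, $\beta>I_T$ and $N=\lceil\delta/(\bar\alpha\bar\beta)\rceil$. Since $\delta/(\bar\alpha\bar\beta)\ge1$, we have $R_N\ge\delta/2$. Hence $\sigma^2\ge cN\delta^2\ge c\delta^3/(\alpha\beta)$. Now let $\alpha\downarrow I_O$ and $\beta\downarrow I_T$.

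## 4 SPECIFICATION OF THE ALTERNATIVE MODEL

We blur the treatment proxy and sharpen the outcome regression to compensate. The causal effect moves, while the observed law changes only through products of a $W$-difference and a $Z$-difference.

The construction is carried out separately for each $x$, which we suppress. Write
$$\rho_u=p(u|x,a),\qquad s_u(w)=p(w|u,x),\qquad r_u(z)=p(z|u,x,a),$$
and write $f_u$ and $m_u(w)$ for the values of $f$ and $m$. Since $\mathcal U$ is finite, these laws have densities with respect to common measures. We set $0/0=0$.

### 4.1 A Posterior Copy of the Confounder

Given $A=a$ and $(W,Z,X)$, let $U'$ be an independent copy of $U$. Let $\pi_{uv}$ be the law of $(U,U')$ given $(x,a)$. Let $s_{uv}$ be the density of $W$ given, in addition, $(U,U')=(u,v)$. Both are symmetric in $(u,v)$, and $\sum_v\pi_{uv}=\rho_u$.

**Lemma 6** *The copy satisfies*
$$\mathbb E_aH^2(s_{UU'},s_U)\le I_T,\qquad \mathbb E_aH^2(s_U,s_{U'})\le4I_T,\qquad \mathbb E_aH^2(r_U,r_{U'})\le4I_O.$$

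The same pair carries the residual confounding, because (3) can be written as
$$\Delta=\tfrac12\,\mathbb E_a\Big[(f_U-f_{U'})\int s_{UU'}\,(m_U-m_{U'})\Big].\tag{5}$$

### 4.2 Blurring a Proxy

Let $\nu$ be a positive probability vector on $\mathcal U$. Let $k_{uv}\ge0$ be symmetric, with $\sum_vk_{uv}\le\nu_u$. For $0<t\le1/4$, define
$$(Lg)_u=\frac1{\nu_u}\sum_vk_{uv}(g_u-g_v),\qquad G=(\mathrm{Id}+tL)^{-1}.\tag{6}$$

**Lemma 7** *The matrix $G$ is stochastic and self-adjoint in $L^2(\nu)$, with spectrum in $[2/3,1]$. For any family of densities $(r_u)$, the family $\tilde r=Gr$ satisfies the following.*

*(a) Pointwise, $r_u\le2\tilde r_u$ and $\sum_vk_{uv}(\tilde r_u+\tilde r_v)\le2\nu_u\tilde r_u/t$.*

*(b) Suppose $H^2(r_u,r_v)\le\tau$ whenever $k_{uv}>0$. Then $H^2(r_u,\tilde r_u)\le2t\tau$ for all $u$, and $H^2(\tilde r_u,\tilde r_v)\le6\tau$ whenever $k_{uv}>0$.*

*(c) Let $J=\sum_{u,v}k_{uv}H^2(r_u,r_v)$. Then $\sum_u\nu_uH^2(r_u,\tilde r_u)\le2tJ$ and $\sum_{u,v}k_{uv}H^2(\tilde r_u,\tilde r_v)\le6J$.*

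Lemmas 6 and 7 are proven in Appendix A.

### 4.3 Compensating through the Outcome

Fix $\tau>0$ and $0<t\le\eta/2$. Call a pair $(u,v)$ *close* if $H^2(r_u,r_v)\le\tau$. In (6), take $\nu=\rho$ and $k_{uv}=\pi_{uv}\mathbb I\{(u,v)\text{ close}\}$. Define $Q_{t,\tau}$ by replacing $r$ and $m$ with
$$\tilde r=Gr,\qquad \tilde m_u=m_u+\frac{t}{\rho_us_u}\sum_vk_{uv}\,(s_u\wedge s_v)\,(m_u-m_v).\tag{7}$$
We have $|\tilde m-m|\le t$, and $G$ is invertible. Hence $Q_{t,\tau}$ is $(\eta/2)$-regular when $P$ is $\eta$-regular.

**Lemma 8** *For an $\eta$-regular $P$, we have $H^2(P,Q_{t,\tau})\le768\,t\,\tau I_T$. Moreover $\mu(Q_{t,\tau})-\mu(P)=t\Delta_\tau$, where*
$$\Delta_\tau=\tfrac12\,\mathbb E_a\Big[\mathbb I\{(U,U')\text{ close}\}\,(f_U-f_{U'})\int(s_U\wedge s_{U'})(m_U-m_{U'})\Big].$$

The proof is in Appendix B.1. By Lemma 6, a threshold $\tau$ of order $I_O/|\Delta|$ discards only a small part of (5). This choice produces the factor $I_OI_T/|\Delta|$.

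## 5 CONCLUSIONS

In the models considered here, the informations that bound the error in the bridge equations also bound what the data can reveal about residual confounding. Small values of $I_O$ and $I_T$ are therefore not sufficient grounds for selecting proxies. They are favorable only when the residual bias is also small, and the DR variance may understate the cost when it is not.

Our results concern finite-valued confounders and binary outcomes, and the constants are not optimized. The interval in Theorem 3 uses the known number of latent states. We make no claim here for continuous confounders.

# Appendix

## A Preliminary Results

### A.1 Standard inequalities

For probability densities $g,g'$, let $D(g,g')=\int(g-g')^2/(g+g')$. We use
$$H^2\le\mathrm{KL}\le\chi^2,\qquad D\le2H^2,\qquad \mathrm{TV}=\tfrac12\|g-g'\|_1\le H.$$
The distance $H$ is a metric. Its square is convex, subadditive over products, and at most 2.

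Put $B=1/\eta$, so that $0<f\le B$. Note that $\mathbb E_af=1$. Write $g^W=\mathbb E_a[g|W,X]$, and define $g^Z$ and $g^{WZ}$ in the same way. If $g$ takes values in an interval of length $l$, Pinsker's inequality for the posteriors of $U$ gives
$$\begin{aligned}\mathbb E_a(g^{WZ}-g^W)^2&\le l^2I_O/2&&\text{for }g=g(U,W,X),\\ \mathbb E_a(g^{WZ}-g^Z)^2&\le l^2I_T/2&&\text{for }g=g(U,Z,X).\end{aligned}\tag{8}$$

The error of adjustment for $(W,X)$ is $\mathbb E_a[f(m-m^W)]$. By the law of total covariance, it equals $\Delta+\mathbb E_a[(f^{WZ}-f^W)(m^{WZ}-m^W)]$. By (8), the last term is at most $BI_O/2$ in absolute value, as claimed in Section 2.3.

### A.2 Proof of Lemma 6

Condition throughout on $X$ and $A=a$. Since $W\perp Z\mid U$ and $U\perp U'\mid W,Z$,
$$I(W;U'|U)\le I(W;U',Z|U)=I(W;U'|U,Z)\le I(W,U;U'|Z)=I(W;U'|Z)=I_T.$$
The left side is $\mathbb E_a\mathrm{KL}(s_{UU'}\|s_U)$, which proves the first inequality. The second follows from symmetry and the triangle inequality through $s_{UU'}$. Exchanging $W$ and $Z$ gives the third. ∎

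### A.3 Proof of Lemma 7

The matrix $K=\mathrm{Id}-L$ is stochastic and reversible with respect to $\nu$. Thus $L$ is self-adjoint with spectrum in $[0,2]$, which gives the spectral claim. Moreover,
$$G=\frac1{1+t}\sum_{j\ge0}\Big(\frac t{1+t}\Big)^jK^j.$$
So $G$ runs the chain $K$ for an independent geometric number $S$ of steps, with $\mathbb ES^2=t+2t^2\le2t$.

The identity $(1+t)\tilde r=r+tK\tilde r$ gives $r\le(1+t)\tilde r$ and $K\tilde r\le(1+1/t)\tilde r$. Since $\sum_vk_{uv}(\tilde r_u+\tilde r_v)\le\nu_u(\tilde r+K\tilde r)_u$, part (a) follows.

Let $u_0=u,u_1,\dots$ be a path of the chain. Convexity and the triangle inequality give
$$H^2(r_u,\tilde r_u)\le\mathbb E\Big[S\sum_{i=1}^SH^2(r_{u_{i-1}},r_{u_i})\Big].$$
In (b), each summand is at most $\tau$. In (c), draw $u$ from $\nu$; then each summand has mean $J$ by stationarity. This proves the first claim in each part. The second claims follow from $t\le1/4$ and
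$$H^2(\tilde r_u,\tilde r_v)\le3\big\{H^2(\tilde r_u,r_u)+H^2(r_u,r_v)+H^2(r_v,\tilde r_v)\big\}.\qquad∎$$

## B Lower Bound Details

### B.1 Proof of Lemma 8

The law of $(X,U,W,A)$ is unchanged, so $\mu$ changes by $\mathbb E_a[f(\tilde m-m)]$. Substituting (7) and symmetrizing in $(u,v)$ gives $t\Delta_\tau$.

For the distance, put $m^1=m$ and $m^0=1-m$, and likewise for $\tilde m$. The second formula in (7) holds with $m^y$ in place of $m$. Given $(x,a)$, the two observed densities of $(y,w,z)$ are
$$o=\langle sm^y,r\rangle_\rho=\langle(\mathrm{Id}+tL)(sm^y),\tilde r\rangle_\rho,\qquad \tilde o=\langle s\tilde m^y,\tilde r\rangle_\rho,$$
where we used $r=(\mathrm{Id}+tL)\tilde r$ and self-adjointness. Therefore
$$\begin{aligned}o-\tilde o&=t\sum_{u,v}k_{uv}\,\tilde r_u\big[s_um^y_u-s_vm^y_v-(s_u\wedge s_v)(m^y_u-m^y_v)\big]\\&=t\sum_{u,v}k_{uv}\,\tilde r_u\big[(s_u-s_v)_+m^y_u-(s_v-s_u)_+m^y_v\big]\\&=t\sum_{u,v}k_{uv}\,(\tilde r_u-\tilde r_v)\,(s_u-s_v)_+\,m^y_u.\end{aligned}$$
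By Cauchy–Schwarz,
$$(o-\tilde o)^2\le t^2\Big[\sum_{u,v}k_{uv}\frac{(\tilde r_u-\tilde r_v)^2}{\tilde r_u+\tilde r_v}\frac{(s_u-s_v)_+^2}{s_u}m^y_u\Big]\Big[\sum_{u,v}k_{uv}(\tilde r_u+\tilde r_v)s_um^y_u\Big].$$
Lemma 7(a) and $m^y\le2\tilde m^y$ bound the second bracket by $4\tilde o/t$. We also have $(s_u-s_v)_+^2/s_u\le4(\sqrt{s_u}-\sqrt{s_v})^2$. Divide by $\tilde o$, sum over $y$, and integrate over $(w,z)$. With Lemma 7(b), this gives
$$\chi^2(o\|\tilde o)\le16t\sum_{u,v}k_{uv}D(\tilde r_u,\tilde r_v)H^2(s_u,s_v)\le192\,t\tau\sum_{u,v}\pi_{uv}H^2(s_u,s_v).$$
Average over $x$ given $A=a$ and apply Lemma 6. The other treatment arm is unchanged, so the claim follows. ∎

### B.2 Proof of Theorem 1

Let $M=\mathbb E_a|f-f^W|$. Since $(U',W,X)$ has the same law as $(U,W,X)$, we have $\mathbb E_a|f_U-f_{U'}|\le2M$. Together with (5), this gives
$$\delta\le M\le2,\qquad\mathbb E_a(f_U-f_{U'})^2\le2BM.\tag{9}$$

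Call a number $d$ *achievable* if some $(\eta/2)$-regular $Q$ has $H^2(P,Q)\le1/(16N)$ and $|\mu(Q)-\mu(P)|\ge cd$. We have $R_N\le T_1+T_2+T_3$, where
$$T_1=N^{-1/2},\qquad T_2=\delta\min\{1,(N\bar\alpha)^{-1/2}\},\qquad T_3=\delta\min\Big\{1,\frac\delta{N\bar\alpha\bar\beta}\Big\}.$$
It suffices to show that each $T_i$ is achievable. In each construction below, $t\le\eta/2$.

**The term $T_1$.** Replace $m$ by $m+t$. This changes $\mu$ by $t$. Since $m^{WZ}(1-m^{WZ})\ge\eta/2$, the $\chi^2$ bound gives $H^2\le2Bt^2$. Take $t=cN^{-1/2}$.

**The term $T_2$.** Let $g=\operatorname{sign}(f-f^W)$, and replace $m$ by $m+\frac t2(g-g^W)$. This changes $\mu$ by $tM/2$. The observed law changes only in the conditional mean of $Y$ in arm $a$, which moves by $\frac t2(g^{WZ}-g^W)$. By (8), $H^2\le Bt^2\alpha$. Hence
$$T_2'=M\min\{1,(N\alpha)^{-1/2}\}$$
is achievable. If $\alpha\le\delta$, then $T_2\le T_2'$. Otherwise $T_2\le\sqrt{\delta/N}\le T_1$.

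**The term $T_3$, when $128BM\beta\le\delta^2$.** Here (9) gives $\bar\beta=\beta$. Set $\tau=8B\bar\alpha/\delta$. We compare $\Delta_\tau$ with (5).

Pairs that are not close contribute at most $\delta/4$ to (5) in absolute value. Indeed, if $\alpha>\delta$, then $\tau\ge2$ and there are no such pairs. If $\alpha\le\delta$, then Lemma 6 and Markov's inequality bound their contribution by $\frac B2\cdot4\alpha/\tau=\delta/4$.

For close pairs, use $|s_{uv}-s_u\wedge s_v|\le|s_{uv}-s_u|+|s_{uv}-s_v|$. By symmetry, Cauchy–Schwarz, (9) and Lemma 6, replacing $s_{uv}$ by $s_u\wedge s_v$ changes (5) by at most
$$\mathbb E_a\big[|f_U-f_{U'}|\,\|s_{UU'}-s_U\|_1\big]\le\sqrt{8BM\beta}\le\delta/4.$$

Thus $|\Delta_\tau|\ge\delta/2$. By Lemma 8, $Q_{t,\tau}$ changes $\mu$ by at least $t\delta/2$, and $H^2\le6144\,B\,t\,\bar\alpha\bar\beta/\delta$. Take $t=c\min\{1,\delta/(N\bar\alpha\bar\beta)\}$.

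**The term $T_3$, when $128BM\beta>\delta^2$.** Since $M\ge\delta$, we also have $128BM\bar\beta\ge\delta^2$. Therefore
$$T_3\le\min\Big\{\delta,\ \frac{128BM}{N\bar\alpha}\Big\}.$$
If $\alpha\le\delta$, this is at most $128BT_2'$. If $\alpha>\delta$, bound the minimum by the geometric mean to obtain $T_3\le\sqrt{128BM/N}\le16\sqrt B\,T_1$. In both cases $T_3$ is achievable.

**Consequences.** For the resulting $Q$, the laws of the $N$ observations are within total variation $\sqrt{NH^2}\le1/4$. Under $P$, an honest interval therefore contains both $\mu(P)$ and $\mu(Q)$ with probability at least $1-0.05-0.05-0.25=0.65$. The two error probabilities of any test between $P$ and $Q$ sum to at least $3/4$, which gives the claim for estimators. ∎

## C Proof of Theorem 2

Here $m_u$ does not depend on $w$, and $r_u$ is the law of $Z$ in both arms. Fix $x$ and write
$$\nu_u=p(u|x),\qquad e_u=p(a|u,x),\qquad \ell_u(b,y)=p(b,y|u,x)\ge\eta^2.$$
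Take $\tau=8B\alpha/\delta$ and $0<t\le\eta^2/2$.

**Choice of pairs.** Let $\xi=\operatorname{sign}\Delta$. Call an ordered pair $(u,v)$ *useful* if it is close, $e_u<e_v$, and $\xi(m_u-m_v)>0$. As in Appendix B.2, pairs that are not close contribute at most $\delta/4$ to (5). By symmetry,
$$\mathbb E_a\big[\mathbb I\{(U,U')\text{ useful}\}\,(f_U-f_{U'})\,|m_U-m_{U'}|\big]\ge3\delta/4.$$
For a uniformly random subset $F\subset\mathcal U$, each useful pair lies in $F\times F^c$ with probability $1/4$. So there is a fixed $F$, the same for all $x$, such that the useful pairs in $F\times F^c$ contribute at least $3\delta/16$.

Set $k_{uv}=p(a|x)\pi_{uv}$ on these pairs and their reversals, and $k_{uv}=0$ elsewhere. Then $\sum_vk_{uv}\le\nu_ue_u\le\nu_u$. With $L$ and $G$ as in (6), define $Q$ by keeping the law of $(X,U)$ and setting
$$\tilde s=Gs,\qquad\tilde r=Gr,\qquad\tilde\ell=(\mathrm{Id}+tL)\ell.$$
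Each $\tilde\ell_u$ sums to one and has entries at least $\eta^2/2$. Thus $Q\in\mathcal M_0$.

**Change in the effect.** Under $Q$, we have $\tilde e=e+tLe$ and $\tilde e\tilde m=em+tL(em)$. It follows that
$$\tilde m_u-m_u=\frac t{\nu_u\tilde e_u}\sum_vk_{uv}\,e_v\,(m_u-m_v),$$
and hence
$$\sum_u\nu_u(\tilde m_u-m_u)=t\sum_{u\in F,\,v\notin F}k_{uv}(m_u-m_v)\Big(\frac{e_v}{\tilde e_u}-\frac{e_u}{\tilde e_v}\Big).$$
By the choice of pairs, $Le\le0$ on $F$ and $Le\ge0$ on $F^c$. Every nonzero term therefore has $\tilde e_u\le e_u<e_v\le\tilde e_v$, so
$$\frac{e_v}{\tilde e_u}-\frac{e_u}{\tilde e_v}\ge\frac{e_v}{e_u}-1\ge\frac{\eta\,(f_u-f_v)}{p(a)}.$$
All these terms have sign $\xi$. Averaging over $x$ gives $|\mu(Q)-\mu(P)|\ge3\eta t\delta/16$.

**Change in the observed law.** Given $x$, the densities of $(b,y,w,z)$ are $o=\langle sr,\ell\rangle_\nu$ and $\tilde o=\langle(\mathrm{Id}+tL)(\tilde s\tilde r),\ell\rangle_\nu$. Substitute $s=\tilde s+tL\tilde s$ and $r=\tilde r+tL\tilde r$, and use the identity
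$$\nu_u\big[\tilde sL\tilde r+\tilde rL\tilde s-L(\tilde s\tilde r)\big]_u=\sum_vk_{uv}(\tilde s_u-\tilde s_v)(\tilde r_u-\tilde r_v).$$
This gives
$$o-\tilde o=t\sum_{u,v}k_{uv}(\tilde s_u-\tilde s_v)(\tilde r_u-\tilde r_v)\ell_u+\sum_u\nu_u(s_u-\tilde s_u)(r_u-\tilde r_u)\ell_u.$$
Let $o^+$ be the right side with each of the four differences replaced by a sum. By $\ell\le1$, the symmetry of $k$, and Lemma 7(a),
$$o^+\le(4+9)\sum_u\nu_u\tilde s_u\tilde r_u\le26B^2\tilde o.$$
Cauchy–Schwarz, with the terms of $o^+$ as weights, now yields
$$\chi^2(o\|\tilde o)\le26B^2\Big[t\sum_{u,v}k_{uv}D(\tilde s_u,\tilde s_v)D(\tilde r_u,\tilde r_v)+\sum_u\nu_uD(s_u,\tilde s_u)D(r_u,\tilde r_u)\Big].$$
Apply Lemma 7(b) to $r$ and Lemma 7(c) to $s$. The right side is then at most $CB^2t\tau\sum_{u,v}k_{uv}H^2(s_u,s_v)$. Averaging over $x$ and using Lemma 6 gives $H^2(P,Q)\le CB^3t\alpha\beta/\delta$. Take $t=c\min\{1,\delta/(N\alpha\beta)\}$. ∎

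## D Erasure Model Details

We use the following fact for an observed event $S$ with $P(S),Q(S)>0$:
$$H^2\big(P(\cdot|S),Q(\cdot|S)\big)\le4H^2(P,Q)/P(S).\tag{10}$$
It follows by applying $\big\|\frac g{\|g\|}-\frac{g'}{\|g'\|}\big\|\le\frac{2\|g-g'\|}{\|g\|}$ to the square-root densities restricted to $S$. If $Q(S)=0$, then $P(S)\le H^2(P,Q)$.

### D.1 Stability of one stratum

**Lemma 9** *Let $Q\in\mathcal M$ have no covariates and a binary confounder. If $H^2(E_{\omega,\zeta},Q)\le\kappa$, then*
$$|\mu(Q)-\tfrac12|\le C\Big(\frac\kappa{\omega\zeta}+\sqrt{\frac\kappa\zeta}\Big).$$

*Proof.* Put $\varepsilon=\kappa/(\omega\zeta)$. We may assume $\varepsilon<1/128$, since otherwise the bound is trivial.

For $j,b\in\{0,1\}$, the event $S_{jb}=\{Z=j,A=b\}$ has probability at least $\zeta/8>\kappa$ under $E_{\omega,\zeta}$. So $Q(S_{jb})>0$. By (10), the two conditional laws are within squared Hellinger distance $32\kappa/\zeta=32\varepsilon\omega<\omega/4$. Consequently,
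$$Q(W=j|S_{jb})\ge\omega/4>32\varepsilon\omega\ge Q(W=1-j|S_{jb}).\tag{11}$$

Let $\lambda_{jb}=Q(U=1|S_{jb})$ and
$$\phi_i(\lambda)=(1-\lambda)\,Q(W=i|U=0)+\lambda\,Q(W=i|U=1).$$
Then $Q(W=i|S_{jb})=\phi_i(\lambda_{jb})$. Label the latent states so that $\phi_1$ is nondecreasing. By (11), $\phi_1(\lambda_{1b})>\phi_1(\lambda_{0b})$, so $\lambda_{1b}>\lambda_{0b}$. Also $\phi_0(\lambda_{0b})>\phi_0(\lambda_{1b})$, so $\phi_0$ is decreasing. It follows that $Q(W=j|U=j)\ge\omega/4$ for both $j$. The last inequality in (11) then gives
$$Q(U=1-j|S_{jb})\le128\varepsilon.$$

Since $Y\perp Z\mid U,A$ under $Q$, we obtain, for both values of $b$,
$$\big|\mathbb E_Q[Y|U=j,A=b]-(\tfrac14+\tfrac j2)\big|\le d:=128\varepsilon+\sqrt{32\kappa/\zeta}.$$
The two arms thus have conditional means within $2d$ of each other at each latent state. Hence $|\mu(Q)-\mathbb E_QY|\le2d$. Finally, $|\mathbb E_QY-\frac12|\le\sqrt\kappa$. ∎

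### D.2 Proof of Theorem 3

**Membership.** Write $\omega=\bar\beta/\theta$ and $\zeta=\bar\alpha/\theta$, both at most $1/16$. The model $P^*$ is $1/4$-regular and lies in $\mathcal M_0$. Its causal mean is $1/2$, and $X$ is independent of $A$.

Only the stratum $X=1$ contributes to the informations, and
$$I_O\le\theta(1-\omega)\zeta\log2\le\alpha,\qquad I_T\le\theta(1-\zeta)\omega\log2\le\beta.$$
The conditional covariance in (3) vanishes unless both proxies are erased. In that case it equals $\mu-\mathbb E_aY=\pm1/8$. Thus $|\Delta|=\theta(1-\omega)(1-\zeta)/8\ge\delta$.

**The interval.** Let $\hat P$ be the empirical law on the 72 observed cells. Use the smallest closed interval containing
$$\{\mu(Q):Q\in\mathcal M,\ H^2(\hat P,Q)\le1420/N\}.$$
Under any $Q$, we have $\mathbb EH^2(\hat P,Q)\le\mathbb E\chi^2(\hat P\|Q)\le71/N$. By Markov's inequality, the interval is honest.

**Its length.** With $P^*$-probability at least $0.95$, the model $P^*$ is retained. Every retained $Q$ then satisfies $H^2(P^*,Q)\le\kappa:=5680/N$. Let $\mu_x(Q)$ be the causal mean given $X=x$, taken to be $1/2$ if $Q(X=x)=0$. Then
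$$|\mu(Q)-\tfrac12|\le\sqrt\kappa+\sum_xP^*(X=x)\,|\mu_x(Q)-\tfrac12|.$$
Apply (10), Lemma 9 and the bound $|\mu_x(Q)-\frac12|\le1$ in each stratum. The stratum $X=0$ contributes at most $C\sqrt\kappa$. The stratum $X=1$ contributes at most
$$C\theta\min\Big\{1,\ \frac\kappa{\theta\omega\zeta}+\sqrt{\frac\kappa{\theta\zeta}}\Big\}=C\theta\min\Big\{1,\ \frac{\kappa\theta}{\bar\alpha\bar\beta}+\sqrt{\frac\kappa{\bar\alpha}}\Big\}.$$
The total is at most $CR_N$. ∎

## E Proof of Theorem 4

**Lower bound.** Write $V=V_{DR}$ and assume $V<\infty$. Put $\bar q=p(a)q$, so that $\mathbb E_a[\bar q|U,W,X]=f$.

Conditioning on everything except $Y$ gives the first inequality below. Restricting to $A\ne a$ gives the second:
$$\begin{aligned}V&\ge\mathbb E[\mathbb I(A=a)\,q^2m(1-m)]\ge\tfrac\eta2\,\mathbb E_a\bar q^2,\\ V&\ge\mathbb E[\mathbb I(A\ne a)(h-\mu)^2]\ge\eta^2\,\mathbb E_a(h-\mu)^2.\end{aligned}\tag{12}$$
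Since $\mathbb E_a\bar q=1$, we have $V\ge\eta/2$.

Let $g=\operatorname{sign}(f-f^W)$. By (9), (8) and (12),
$$\delta\le M=\mathbb E_a[f(g-g^W)]=\mathbb E_a[\bar q\,(g-g^W)]=\mathbb E_a[\bar q\,(g^{WZ}-g^W)]\le\sqrt{4BV\alpha}.$$

Next, $\mathbb E_a[(f-f^{WZ})h]=0$. Also $\mathbb E_a[m-h|U,Z,X]=0$ by (2), so $\mathbb E_a[(f-f^Z)(m-h)]=0$. Therefore
$$\Delta=\mathbb E_a[(f-f^{WZ})(m-h)]=\mathbb E_a[(f^Z-f^{WZ})(m-h)].$$
By (8) and (12), $\delta^2\le\frac12B^2\beta\,(2B^2V+2)$. Since $V\ge\eta/2$, this gives $V\ge c\delta^2/\beta$. Adding the three lower bounds proves the first claim.

**Upper bound.** In $E_{\omega,\zeta}$, with $e_u=p(a|u)$, the functions
$$h=\frac14+\frac{\mathbb I(W=1)}{2\omega},\qquad q=\frac1{e_1}+\Big(\frac1{e_0}-\frac1{e_1}\Big)\frac{\mathbb I(Z=0)}\zeta$$
satisfy (2). The events $W=1$ and $Z=0$ never occur together, so
$$|\varphi|\le C\big\{1+\mathbb I(W=1)/\omega+\mathbb I(Z=0)/\zeta\big\}.$$
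Hence $\mathbb E\varphi^2\le C(1+1/\omega+1/\zeta)$. Using these bridges in both strata of $P^*$ gives
$$V_{DR}\le C\Big(1+\frac{\theta^2}{\bar\alpha}+\frac{\theta^2}{\bar\beta}\Big)\le C\Big(1+\frac{\delta^2}\alpha+\frac{\delta^2}\beta\Big).\qquad∎$$
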